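# Time-inconsistent singular control with small adjustment costs: Instability of exploding rates under backward induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a singular control problem with non-exponential discounting in which reflection fails, Bodnariu, Lindensjö and Rodosthenous obtained an equilibrium from an absolutely continuous control with an exploding rate. We ask whether planning backwards from a distant horizon leads to such an equilibrium. We consider a one-dimensional diffusion controlled on a bounded interval, with discount rates in a compact subset of $(0,\infty)$. We add a convex adjustment cost of order $\varepsilon$ with a $C^1$ response function, which makes finite-horizon equilibria unique. If stationary equilibria converge, as $\varepsilon\to0$, to a control with a non-degenerate absolutely continuous part, we prove that they have at least a constant times $\varepsilon^{-1/3}$ unstable modes, growing at rates of order at least $\varepsilon^{-2/3}$. For the two-rate inventory problem of those authors we obtain a sharp transition. On one side of an explicit threshold, all stationary equilibria tend to the reflecting solution and, for small $\varepsilon$, are locally attracting. On the other side they tend to the exploding-rate solution, but for each small $\varepsilon$ and generic terminal costs the finite-horizon equilibria have no limit as the horizon grows.

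## 1 Introduction

This paper concerns the selection of equilibria in time-inconsistent singular control. A decision maker pushes a one-dimensional diffusion downward at a proportional cost and discounts by a mixture of exponentials, as in [8]. Following Strotz [25], each of her selves acts optimally given the behaviour of the later ones.

Reflecting equilibria for such problems were studied by Liang, Luo and Yuan [19]; see [6, 15] for recent developments. The work closest to ours is that of Bodnariu, Lindensjö and Rodosthenous [2]. They showed that a reflecting equilibrium can fail to exist. They then constructed a *mild threshold* equilibrium, in which control is exerted at a finite rate that explodes at an interior point.

That equilibrium is stationary and is found by verification. A standard way to select among stationary equilibria is to solve the game backwards from a finite horizon and let the horizon grow [16]. In deterministic models, indeterminacy is known [9, 17], as are convergence difficulties in discrete time [4, 21]. Noise and frequent decisions are the usual remedies [11, 18]. For diffusions, Wang, Yu, Zhang and Zhou [26] construct stationary equilibria as limits of regularised ones, and Desmettre [7] proves convergence of discrete equilibria as the time step vanishes. These results do not address long horizons.

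We regularise the singular problem by a small adjustment cost and study the long-horizon limit. Our contributions are as follows.

(i) We prove that absolutely continuous equilibrium control is unstable under backward induction, under a non-degeneracy condition (Theorem 4.1). No convexity or monotonicity of the running cost is needed, and the limiting control may also have singular parts.

(ii) We show that backward induction converges to an unstable equilibrium only for a meagre set of terminal costs. An unstable equilibrium is also accompanied by a continuum of non-stationary ones (Proposition 3.4).

(iii) For the inventory problem of [2] with a small adjustment cost, we prove that stability is lost exactly where the exploding rate replaces reflection (Theorem 5.1). Beyond that point the stationary equilibria approximate the solution of [2], but backward induction generically converges to none of them.

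The mechanism is the following. Where control is exerted at a finite rate, the current self is nearly indifferent. A perturbation $Z$ of her value therefore changes the rate by a multiple of $\partial_xZ/\varepsilon$. This has no first-order effect on her own cost, but it does affect her predecessors. Formally, with $\tau$ the time to the horizon,
$$(\partial_\tau-\partial_x^2)^2Z=-\varepsilon^{-1}\kappa(x)\,\partial_xZ .$$
This equation has growing waves. That alone proves nothing, because the waves travel and might leave the region of mild action. The issue is the distinction between convective and absolute instability [3, 23]. We settle it by computing the limit of a Fredholm determinant, an idea taken from the theory of Toeplitz matrices [13], and locating a singularity of the limit by Pringsheim's theorem.

The results have limits. Non-convergence is proved for each small fixed $\varepsilon$, with no lower bound on the oscillation that is uniform in $\varepsilon$. Genericity refers to terminal costs that may depend on the discount rate. Stability of reflection is local, and is proved only for the inventory problem.

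Section 2 presents the model, and Section 3 defines equilibria and their stability. Section 4 contains the instability theorem and Section 5 the case study. Two technical proofs are in the Appendix.

## 2 Problem formulation

### 2.1 The mathematical model

The state space is $E=(-\infty,r]$, and control is available on a bounded interval $I=(l,r)$. Under a control rate $u\ge0$ the state satisfies
$$dX_t=\big(\mu(X_t)-u(t,X_t)\big)\,dt+\sqrt2\,dW_t-d\Xi_t ,$$
where $\Xi$ reflects $X$ at the capacity level $r$. The running cost is $f$ and the unit cost of control is $c$. The discount function is $h(t)=\int e^{-qt}dF(q)$.

**Assumption 2.1 (Standing assumption).** The functions $\mu,f,c$ are smooth and bounded on $E$, with $f\ge0$ and $c>0$. The probability measure $F$ is carried by a compact interval $[q_-,q_+]\subset(0,\infty)$.

A model with volatility $\sigma(y)$ and unit cost one takes this form in the variable $x=\int\sqrt2\,dy/\sigma(y)$, with $c=\sigma/\sqrt2$. This requires the lower endpoint to be sent to $-\infty$ and the new coefficients to satisfy Assumption 2.1.

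We write $\bar q=\int q\,dF$ and $L_u=\partial_x^2+(\mu-u)\partial_x$. As an operator, $L_u$ carries the Neumann condition at $r$. Primes denote derivatives in the state variable.

### 2.2 The time-inconsistent cost criterion

We specify the adjustment cost through the rate $U_\varepsilon(s)$ that is optimal when the net marginal benefit of control is $s$.

**Assumption 2.2 (Standing assumption).** The function $\Gamma\in C^1(\mathbb R)$ vanishes on $(-\infty,0]$, satisfies $0<\Gamma'\le1$ on $(0,\infty)$, and has $\liminf_{z\to\infty}\Gamma'(z)>0$. For $\varepsilon\in(0,1)$, the function $U_\varepsilon\in C^1(\mathbb R)$ satisfies
$$U_\varepsilon(s)=\Gamma(s/\varepsilon)\ \text{ for }s\le1,\qquad 0\le U_\varepsilon'\le1/\varepsilon,$$
and equals a constant $\bar u_\varepsilon$ on $[2,\infty)$.

Set
$$\Lambda_\varepsilon(s)=\int_0^sU_\varepsilon,\qquad \ell_\varepsilon(u)=\sup_s\{us-\Lambda_\varepsilon(s)\},\quad u\in[0,\bar u_\varepsilon].$$
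Then $U_\varepsilon(s)$ is the unique minimiser of $\ell_\varepsilon(u)-su$, and the minimum is $-\Lambda_\varepsilon(s)$. Up to the rate $\Gamma(1/\varepsilon)$, which tends to infinity, we have $\ell_\varepsilon(u)=\varepsilon\int_0^u\Gamma^{-1}$. An example is $\varepsilon(u^2+u^{3/2})$. A purely quadratic cost is not covered, since its response function has a corner at zero.

Let $\mathcal H=L^2(F\otimes dx)$, and let $A=1-\partial_x^2$ on $\mathcal H$ with the Neumann condition. Put $\mathcal X=D(A^{7/8})$, a separable Hilbert space embedded in $L^2(F;C_b^1(E))$. Let $v_q^0$ be the infinite-horizon cost of $u=0$ at discount rate $q$. A *terminal cost* is an element $g=(g_q)$ of $v^0+\mathcal X$.

A *strategy* with horizon $T\le\infty$ is a function $u:[0,T)\times E\to[0,\bar u_\varepsilon]$ that is continuous on $[0,T)\times I$ and zero elsewhere. Its cost at rate $q$ is
$$v_q(t,x)=\mathbb E_{t,x}\Big[\int_t^Te^{-q(s-t)}\big\{(f+cu+\ell_\varepsilon(u))\,ds+c(r)\,d\Xi_s\big\}+e^{-q(T-t)}g_q(X_T)\Big],$$
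without the last term if $T=\infty$. The self at $(t,x)$ evaluates $V=\int v_q\,dF$. We use throughout
$$S=V'-c,\qquad \pi_q=V'-v_q' .$$
Thus $S$ is the net marginal benefit of control, and $\pi_q$ measures disagreement about it.

## 3 Equilibria & Backward induction

### 3.1 Equilibrium

We use the standard notion for regular controls; see [1, 27].

**Definition 3.1 (Equilibrium).** A strategy $u$ is an equilibrium if, for all $(t,x)\in[0,T)\times I$ and $a\in[0,\bar u_\varepsilon]$,
$$\liminf_{\delta\downarrow0}\delta^{-1}\big(V^{a,\delta}(t,x)-V(t,x)\big)\ge0 .$$
Here $V^{a,\delta}$ is the cost of using $a\mathbf 1_I$ during $[t,t+\delta)$ and $u$ afterwards. An equilibrium is *stationary* if $T=\infty$ and $u$ does not depend on $t$.

**Lemma 3.2.**

(i) A strategy is an equilibrium if and only if $u=U_\varepsilon(S)$ on $I$.

(ii) For each $T<\infty$ and each terminal cost $g$ there is a unique equilibrium $u^T$. Its costs are $v(t)=v^0+\Phi_{T-t}(g-v^0)$, where $(\Phi_\tau)$ is a semiflow of $C^1$ maps on $\mathcal X$.

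(iii) A stationary equilibrium exists.

*Proof.* By linear parabolic theory, $v_q$ is a strong solution of
$$\partial_tv_q+(L_u-q)v_q+f+cu+\ell_\varepsilon(u)=0,\qquad v_q'(t,r)=c(r),$$
and $v_q'$ is continuous in $(t,x)$ with values in $L^2(F)$. The Itô–Krylov formula gives
$$V^{a,\delta}-V=\delta\{\ell_\varepsilon(a)-aS-\ell_\varepsilon(u)+uS\}+o(\delta)$$
at $(t,x)$. This proves (i).

Finite-horizon equilibria therefore correspond to solutions $w(\tau)=v(T-\tau)-v^0$ of
$$\partial_\tau w_q=(L_0-q)w_q+\mathbf 1_I\big(U_\varepsilon(S)\pi_q-\Lambda_\varepsilon(S)\big).\tag{3.1}$$
This has the form $\dot w+Aw=\mathcal F(w)$. The map $\mathcal F:\mathcal X\to\mathcal H$ is $C^1$ and Lipschitz on bounded sets. It has linear growth because $U_\varepsilon$ is bounded. Such equations have unique global solutions that depend in a $C^1$ way on the data [12, §§3.3–3.4]. This proves (ii).

For stationary rates, $u\mapsto U_\varepsilon(S)$ is a continuous compact self-map of $\{u\in C(\bar I):0\le u\le\bar u_\varepsilon\}$. Schauder's theorem gives (iii). ∎

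We say that *backward induction converges* for $g$ if $u^T(0,\cdot)$ converges a.e. on $I$ as $T\to\infty$. This is a weak requirement. In particular it follows from pointwise convergence of the values $V^T(0,\cdot)$, because interior parabolic estimates make their derivatives locally equicontinuous.

### 3.2 Stability

The linearisation of (3.1) at a stationary equilibrium $u$ is
$$(\mathcal Az)_q=(L_u-q)z_q+\mathbf 1_IU_\varepsilon'(S)\,\pi_q\,Z',\qquad Z=\int z_q\,dF .$$
It generates an analytic semigroup.

**Definition 3.3 (Stability).** The equilibrium is *stable* if the spectrum of $\mathcal A$ lies in $\{\operatorname{Re}\lambda<0\}$. It is *unstable* if the spectrum meets $\{\operatorname{Re}\lambda>0\}$.

By Lemma A.1, the resolvent $\mathcal R_\lambda=(\lambda-L_u)^{-1}$ exists on $L^2(E)$ for $\operatorname{Re}\lambda>0$. Under exponential discounting $\pi_q=0$, so every stationary equilibrium is stable. In general, for $\operatorname{Re}\lambda>-q_-$, define on $L^2(I)$
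$$K(\lambda)\phi=-\partial_x\int\mathcal R_{\lambda+q}\big(\pi_qU_\varepsilon'(S)\phi\big)\,dF(q).\tag{3.2}$$
This operator maps into $H^1(I)$, so it is Hilbert–Schmidt. By the Birman–Schwinger principle [10], the spectrum of $\mathcal A$ in this half-plane consists of isolated eigenvalues. They are the zeros of $\det_2(1+K(\lambda))$, and the order of a zero is the algebraic multiplicity. Eigenvalues are always counted in this way.

The following consequences are proved in the Appendix.

**Proposition 3.4.** Fix $\varepsilon$.

(i) Backward induction converges to a stable equilibrium for all terminal costs near its costs $(v_q)$.

(ii) Every limit of backward induction is a stationary equilibrium. The terminal costs for which the limit exists and is unstable form a meagre set.

(iii) If a stationary equilibrium has $k$ eigenvalues with positive real part, there is a $k$-parameter family of distinct infinite-horizon equilibria that converge to it as $t\to\infty$.

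## 4 An instability theorem for absolutely continuous controls

Let $u_n$ be stationary equilibria for $\varepsilon_n\to0$. We call the sequence *convergent* if $\int_Ju_n$ converges in $[0,\infty]$ for every open interval $J\subset I$ with rational endpoints. Every sequence has a convergent subsequence.

Let $O$ be the union of the intervals $J$ with a finite limit. On $O$, the measures $u_n\,dx$ converge vaguely to a measure $\mathbf u$. The *limit rate* $u^*$ is the density of the absolutely continuous part of $\mathbf u$, extended by zero off $O$. Put
$$R=\bar qc-(f+c'+\mu c)',\qquad \kappa=R\;\Gamma'\big(\Gamma^{-1}(u^*)\big)\mathbf 1_{\{u^*>0\}} .$$
In the coordinates of [2], $R$ is a positive multiple of $\bar q-f'-\mu'$.

**Theorem 4.1 (Instability).** Let $(u_n)$ be a convergent sequence such that $u^*R\ne0$ on a set of positive measure. Let
$$0<\theta<3\cdot2^{-11/3}\,\|\kappa\|_\infty^{2/3}.$$
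Then the linearisations $\mathcal A_n$ satisfy
$$\liminf_{n\to\infty}\ \varepsilon_n^{1/3}\,\#\big\{\text{eigenvalues of }\mathcal A_n\text{ with }\operatorname{Re}\lambda>\theta\varepsilon_n^{-2/3}\big\}>0 .$$

The proof occupies the rest of the section. We write $\eta=\varepsilon^{1/3}$, often omit the index $n$, and denote by $C$ constants independent of $n$.

### 4.1 Limits of stationary equilibria

For a stationary equilibrium define
$$\tilde V=\int qv_q\,dF,\quad G=\tilde V-f-c'-\mu c,\quad \rho=\int q\pi_q\,dF,\quad M=\int q^2v_q\,dF-\bar q\tilde V .$$
The equations for $v_q$ give $\pi_q'=(u-\mu)\pi_q+\tilde V-qv_q$ and
$$S'=G-\mu S+\mathbf 1_I\Lambda_\varepsilon(S),\qquad G'=R-\rho+\bar qS,\qquad \rho'=(u-\mu)\rho-M .\tag{4.1}$$
The boundary conditions are $S(r)=\pi_q(r)=0$.

**Lemma 4.2.** We have $V_n\le v^0_{q_-}$, $\int\sup_I|\pi_{q,n}|\,dF\le C$ and $\int_Iu_n|\rho_n|\le C$. Along a subsequence, the following hold.

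(i) On $\bar I$, $S_n\to S\le0$, $G_n\to G$ and $M_n\to M$ uniformly. Also $\rho_n\to\rho$ pointwise, with $\rho$ of bounded variation.

(ii) $\rho(x-)=0$ for every $x\in I\setminus O$.

(iii) On $O$ we have $S'=G-\mu S$. At a.e. point where $u^*>0$,
$$S=G=0,\qquad\rho=R,\qquad\rho'=R'=(u^*-\mu)R-M .\tag{4.2}$$

*Proof.* Since $v_q\ge0$, we have $L_0V+f=\tilde V+\mathbf 1_I\Lambda_\varepsilon(S)\ge q_-V$. Itô's formula gives $V\le v^0_{q_-}$, so $G$ and $M$ are bounded on $[l-1,r]$.

Solving for $\pi_q$ from $r$ leftwards and using $u\ge0$ gives $\sup_I|\pi_q|\le C\int_I|\tilde V-qv_q|$. This proves the second bound. Integrating the equation for $|\rho|$ proves the third, so $\rho_n$ is bounded in variation.

By (4.1), $(e^{\int\mu}S)'\ge-C$ on $[l-1,r]$. Together with $S(r)=0$ this bounds $S$ from above. The mean value theorem gives a point of $[l-1,l]$ where $|S|\le C$, so $S$ is also bounded from below on $I$. Hence $G_n$, $M_n$ and $S_n^-$ are equi-Lipschitz on $\bar I$, and
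$$S_n'\ge-C,\qquad \int_I\Lambda_\varepsilon(S_n)\le C .$$
If $S_n(x)\ge\delta>0$, then $S_n\ge\delta/2$ on an interval of length $\delta/2C$ to the right of $x$. This is impossible for large $n$, because $\Lambda_\varepsilon(\delta/2)\to\infty$. Thus $S_n^+\to0$ uniformly, and (i) follows from the theorems of Arzelà–Ascoli and Helly.

For $x'<x<x''$, variation of constants gives
$$|\rho_n(x')|\le C\exp\Big(-\int_{x'}^{x''}u_n\Big)+C(x''-x').$$
If $x\notin O$, the exponential tends to zero. This proves (ii).

On $O$ we have $\Lambda_\varepsilon(S_n)\le u_nS_n^+\to0$ in $L^1_{loc}$, so $S'=G-\mu S$. The measure $\mathbf u$ is carried by $\{S=0\}$. The derivative of a function of bounded variation vanishes a.e. on its zero set. Applying this to $S$, $G$ and $R-\rho$ in turn gives $G=0$, $\rho=R$ and $\rho'=R'$ a.e. on $O\cap\{S=0\}$.

Finally, pass to the limit in the variation of constants formula for $\rho_n$ between non-atoms of $\mathbf u$, and differentiate. This gives $\rho'=(u^*-\mu)\rho-M$ a.e. on $O$. ∎

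The linearisation depends nonlinearly on the rate, so we must exclude fine oscillations of $u_n$.

**Lemma 4.3.** The functions $\kappa_n=\varepsilon U_\varepsilon'(S_n)\rho_n$ converge to $\kappa$ in $L^2(I)$.

*Proof.* For large $n$ we have $\kappa_n=\Gamma'(S_n/\varepsilon)\rho_n$. These functions are bounded, so convergence in measure suffices.

On $\{\rho=0\}$ we have $\kappa_n\to0$, and $\kappa=0$ a.e. by (4.2). This covers a.e. point of $I\setminus O$. On $O$, any weak limit of $u_n\wedge1$ is at most $u^*$. Hence $u_n\to0$ in measure on $O\cap\{u^*=0\}$, and so does $\kappa_n$.

It remains to consider a point $x_0$ where (4.2) holds, $u_0=u^*(x_0)>0$ and $R_0=R(x_0)\neq0$. Put $z_0=\Gamma^{-1}(u_0)$ and
$$Q_n=|S_n-\varepsilon z_0|^{1/3}+|G_n|^{1/2}+|R-\rho_n| .$$
We show that $Q_n(x_0)=o(\eta)$, which gives $S_n(x_0)/\varepsilon\to z_0$. Suppose instead that $Q_n(x_0)\ge\delta\eta$ along a subsequence.

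*Step 1. Choice of a point.* By (4.2) and the limiting equations, $R-\rho$, $G$ and $S$ are respectively $o(t)$, $o(t^2)$ and $o(t^3)$ at distance $t$ from $x_0$.

By (4.1), $|\rho_n|'\ge-C$. Applying this from a point just left of $x_0$ shows that $\rho_n$ has the sign of $R_0$ near $x_0$ for large $n$. There $R-\rho_n$ satisfies a uniform one-sided Lipschitz bound. Pointwise convergence on a fine partition then yields
$$\limsup_n\sup_{|x-x_0|\le t}Q_n(x)=o(t).$$

Choose $t_n,\alpha_n\to0$ with $Q_n\le\alpha_n^2t_n$ on $[x_0-t_n,x_0+t_n]$. In the spirit of the doubling argument of [22], let $x_n$ maximise $Q_n(x)-\alpha_n|x-x_0|$ on this interval, and set $d_n=Q_n(x_n)$. Then, on the same interval,
$$|x_n-x_0|\le\alpha_nt_n,\qquad\delta\eta\le d_n\le\alpha_n^2t_n,\qquad Q_n(x)\le d_n+\alpha_n|x-x_n| .$$

*Step 2. Rescaling.* At $x=x_n+d_nz$ put
$$s_n=\frac{S_n-\varepsilon z_0}{d_n^3},\qquad p_n=\frac{G_n}{d_n^2},\qquad\omega_n=\frac{R-\rho_n}{d_n}.$$
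These functions are defined on intervals that exhaust $\mathbb R$, and
$$|s_n|^{1/3}+|p_n|^{1/2}+|\omega_n|\le1+\alpha_n|z|,\quad\text{with equality at }z=0 .\tag{4.3}$$
By (4.1) and (4.2), locally uniformly in $z$,
$$s_n'=p_n+O\big(d_n(1+u_n)\big),\qquad p_n'=\omega_n+o(1),\qquad\omega_n'=\rho_n(u_0-u_n)+o(1),$$
and $\rho_n\to R_0$. The last equation bounds $\int u_n\,dz$ on compact sets.

Along a subsequence, therefore, $s_n\to s$ and $p_n\to p$ locally uniformly, $\omega_n\to\omega$ pointwise, and $u_n\,dz$ converges vaguely to a measure $\mathbf v$. The functions $s,p,\omega$ are bounded on $\mathbb R$, and
$$s'=p,\qquad p'=\omega,\qquad d\omega=R_0(u_0\,dz-\mathbf v).$$

*Step 3. The limit vanishes.* Since $u_n=\Gamma(z_0+d_n^3s_n/\varepsilon)$ and $d_n^3/\varepsilon\ge\delta^3$,
$$s_n(u_n-u_0)\ge\phi(s_n),\qquad\text{where }\ \phi(s)=s\big(\Gamma(z_0+\delta^3s)-\Gamma(z_0)\big).$$
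The function $\phi$ is positive except at zero. Hence the bounded function $Y=(p^2/2-s\omega)/R_0$ satisfies $dY\ge\phi(s)\,dz$.

It follows that $\int\phi(s)\,dz<\infty$. Since $s$ and $p=s'$ are Lipschitz, both tend to zero at $\pm\infty$, and so does $Y$. As $Y$ is monotone, it vanishes. Therefore $s=p=0$, and $\omega=0$ a.e. The one-sided Lipschitz bound on $\omega_n$ then forces $\omega_n(0)\to0$. This contradicts the equality in (4.3). ∎

### 4.2 Proof of Theorem 4.1

Suppose that the normalised count tends to zero along a subsequence, for which we may assume Lemmas 4.2 and 4.3. Write $\lambda=\zeta/\eta^2$, with $\zeta$ in a compact subset of $\{\operatorname{Re}\zeta>0\}$.

*Step 1. Bounds.* Multiply all integral kernels by $e^{\vartheta(y-x)/\eta}$, with $\vartheta$ from Lemma A.1. This respects composition. On $L^2(I)$ it is a similarity, so it changes neither spectra nor determinants.

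Say that an operator has *order* $j$ if its weighted kernel is bounded by $C\eta^{j-1}e^{-|x-y|/C\eta}$. Orders add under composition. An operator $B$ of order $j$, composed with multiplication by a function $a$, satisfies
$$\|B\|\le C\eta^j,\qquad\|Ba\|_{HS}^2\le C\eta^{2j-1}\|a\|_{L^2}^2 .\tag{4.4}$$
By Lemma A.1, $\mathcal R_\lambda$ and $\mathcal R_{\lambda+q}$ have order 2 and $\partial_x\mathcal R_\lambda$ has order 1. The constants do not depend on the size of $u_n$.

Insert $\mathcal R_{\lambda+q}=\mathcal R_\lambda-q\mathcal R_\lambda^2+q^2\mathcal R_\lambda^2\mathcal R_{\lambda+q}$ in (3.2). Since $\int\pi_q\,dF=0$,
$$K_n=\varepsilon^{-1}\partial_x\mathcal R_\lambda^2\,\kappa_n+(\text{an operator of order }2).\tag{4.5}$$
So $K_n$ has order 0. The inequality $|\det_2(1+K)|\le\exp(\|K\|_{HS}^2/2)$ from [24, Ch. 9] shows that the subharmonic functions
$$\varphi_n(\zeta)=\eta\log\big|\det\nolimits_2\big(1+K_n(\zeta/\eta^2)\big)\big|$$
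are locally uniformly bounded above on $\{\operatorname{Re}\zeta>0\}$.

*Step 2. Comparison with a convolution.* Let $k_\zeta$ have Fourier transform $i\xi/(\zeta+\xi^2)^2$. Let $K_n^0$ have kernel $\eta^{-1}k_\zeta((x-y)/\eta)\,\kappa(y)$ on $I\times I$. We claim that
$$\eta\|K_n-K_n^0\|_{HS}^2\to0 .\tag{4.6}$$
By (4.4), (4.5) and Lemma 4.3, we may replace $K_n$ by $\varepsilon^{-1}\partial_x\mathcal R_\lambda^2\kappa$. By (4.4) again, we may assume that $\kappa$ is supported in a compact set $J\subset O$.

Let $\mathcal R^0$ be the Neumann resolvent of $\partial_x^2$ at $\lambda$, and put $b=\mu-u_n$. Then
$$\partial_x\mathcal R_\lambda^2-\partial_x(\mathcal R^0)^2=\partial_x\mathcal R_\lambda^2\,b\,\partial_x\mathcal R^0+\partial_x\mathcal R_\lambda\,b\,\partial_x(\mathcal R^0)^2 .$$
Let $D$ be the weighted kernel of $\varepsilon^{-1}$ times this difference. The left side gives $|D|\le C/\eta$. In each term on the right the orders add up to 4. Hence, for a compact neighbourhood $J'\subset O$ of $J$,
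$$\int_J\int_I|D(x,y)|\,dx\,dy\le C\eta\int_{J'}|b|+C\varepsilon^{-1}e^{-1/C\eta}\to0 ,$$
where we used $u_n\le2/\varepsilon$ outside $J'$. Thus $\eta\int_J\int_I|D|^2\to0$.

The kernel of $\varepsilon^{-1}\partial_x(\mathcal R^0)^2\kappa$ differs from that of $K_n^0$ by an image term at $r$, whose Hilbert–Schmidt norm is bounded. This proves (4.6).

For $m\ge2$, (4.4) and (4.6) give $\eta(\operatorname{Tr}K_n^m-\operatorname{Tr}(K_n^0)^m)\to0$. Write the last trace as an integral and rescale the differences of the variables by $\eta$. Continuity of translations in $L^1$ gives
$$\eta\operatorname{Tr}K_n^m\to\frac1{2\pi}\int_I\kappa^m\,dx\int_{\mathbb R}\frac{(i\xi)^m}{(\zeta+\xi^2)^{2m}}\,d\xi .\tag{4.7}$$

*Step 3. The limit for large $\zeta$.* Apply Step 1 with the length scale $\delta\eta$ in place of $\eta$. For large $n$, the spectral radius of $K_n$ is then at most $C\delta^3$ on the disc $\Delta=\{|\zeta-2\delta^{-2}|\le\delta^{-2}\}$, with $C$ independent of $\delta$. Fix $\delta$ so small that this bound is below $1/2$.

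Weyl's inequality gives $\eta|\operatorname{Tr}K_n^m|\le C2^{-m}$ on $\Delta$. We may therefore use (4.7) termwise in
$$\log\det\nolimits_2(1+K)=\sum_{m\ge2}\frac{(-1)^{m+1}}m\operatorname{Tr}K^m .$$
The odd terms vanish in the limit. Thus $\varphi_n\to\operatorname{Re}\Psi$ on $\Delta$, where
$$\Psi(\zeta)=-\zeta^{1/2}\sum_{j\ge1}a_j(-\zeta^{-3})^j,\qquad a_j=\frac1{4\pi j}\int_I\kappa^{2j}dx\int_{\mathbb R}\frac{\xi^{2j}\,d\xi}{(1+\xi^2)^{4j}}>0 .$$
The maximum of $\xi^2/(1+\xi^2)^4$ is $27/256$. Hence
$$a_j^{1/j}\to r_0^3,\qquad r_0=3\cdot2^{-8/3}\|\kappa\|_\infty^{2/3}>0 ,$$
and the series converges for $|\zeta|>r_0$. Decreasing $\delta$, we may assume that $\operatorname{Re}\zeta>r_0$ on $\Delta$.

*Step 4. A singularity in the right half-plane.* A sequence of subharmonic functions that is locally bounded above and does not tend to $-\infty$ has a subsequence converging in $L^1_{loc}$ [14, Theorem 4.1.9]. Let $\varphi$ be such a limit of $\varphi_n$.

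The Laplacian of $\varphi_n$ is $2\pi\eta$ times the counting measure of the rescaled eigenvalues. By our supposition, $\varphi$ is harmonic on $\{\operatorname{Re}\zeta>\theta\}$. Hence $\Psi$ extends analytically from $\Delta$ to this half-plane. The extension agrees with the series on the connected set $\{\operatorname{Re}\zeta>\theta,\ |\zeta|>r_0\}$.

Since $\theta<r_0/2$, the half-plane contains $\zeta_0=r_0e^{i\pi/3}$, and $-\zeta_0^{-3}=r_0^{-3}$. So $\sum a_jt^j$ extends analytically across $t=r_0^{-3}$. But a power series with non-negative coefficients is singular at the positive point of its circle of convergence, by Pringsheim's theorem. This contradiction completes the proof. ∎

## 5 Case study: the inventory problem

As in [2, Section 5], the uncontrolled inventory follows $dY=\sigma Y\,dW$. The holding cost is $f(y)=y^2/2$, disposal has unit cost one, and
$$h(t)=\tfrac12e^{-q_1t}+\tfrac12e^{-q_2t},\qquad\sigma^2<q_1<q_2 .$$
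Let $\gamma_i>2$ solve $\frac{\sigma^2}2\gamma_i(\gamma_i-1)=q_i$. The thresholds of [2] can be written as
$$\beta=\frac{q_1+q_2}2,\qquad b^*=\frac{\sigma^2(\gamma_1+\gamma_2-2)(\gamma_1+1)(\gamma_2+1)}{2(\gamma_1+\gamma_2+2)},\qquad\underline b=\frac{\sigma^4(\gamma_1^2-1)(\gamma_2^2-1)}{4(\beta-\sigma^2)} .$$
Here $b^*$ is the candidate reflecting boundary, and $[\underline b,\beta)$ is the candidate region of mild action. Expressing $\beta$ through the $\gamma_i$ gives
$$(\beta-\sigma^2)(\beta-\underline b)=\tfrac{\sigma^2}4(\gamma_1+\gamma_2-1)(\gamma_1+\gamma_2+2)(\beta-b^*).\tag{5.1}$$
In [2], the reflecting candidate is verified for small $q_2-q_1$, where $b^*>\beta$. The mild candidate is verified for large $q_2-q_1$, where $b^*<\beta$.

For $a>0$, let $V^a$ be the function of the form
$$\tfrac14\Big(\frac1{q_1-\sigma^2}+\frac1{q_2-\sigma^2}\Big)y^2+C_1y^{\gamma_1}+C_2y^{\gamma_2}$$
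on $(0,a]$ with first derivative one and second derivative zero at $a$, extended affinely beyond $a$. The two candidate values are $V^{b^*}$ and $V^{\underline b}$. The exploding rate is
$$\hat u^*(y)=\frac{\nu^*(y)}{\beta-y}\mathbf 1_{[\underline b,\beta)}(y),\qquad\nu^*(y)=\tfrac12(\beta-\sigma^2)y^2-q_1q_2V^{\underline b}(y).$$

We allow control on an interval $(y_l,y_r)$, with capacity $y_r$, where
$$y_r\ge6\beta,\qquad0<y_l<1/C_0,\qquad C_0=\frac2{q_1-\sigma^2}+\frac1{2\sigma^2}.\tag{5.2}$$
In the variable $x=(\sqrt2/\sigma)\log y$ this is the model of Section 2, with $\mu=-\sigma/\sqrt2$ and $c=\sigma y/\sqrt2$. The disposal rate is $\hat u=cu$, and $R=c(\beta-y)$. Part (i) below shows that the restriction to $(y_l,y_r)$ does not affect the limit.

**Theorem 5.1.** Consider the inventory problem under (5.2) and Assumption 2.2.

(i) As $\varepsilon\to0$, the values of all stationary equilibria converge uniformly on $(0,y_r]$. The limit is $V^{b^*}$ if $b^*\ge\beta$, and $V^{\underline b}$ if $b^*<\beta$. In the second case the disposal rates converge vaguely on $(0,\beta)$ to $\hat u^*$.

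(ii) If $b^*>\beta$, then for all small $\varepsilon$ every stationary equilibrium is stable.

(iii) If $b^*<\beta$, there is $\delta>0$ such that, for all small $\varepsilon$, every stationary equilibrium has at least $\delta\varepsilon^{-1/3}$ eigenvalues with real part above $\delta\varepsilon^{-2/3}$. For these $\varepsilon$, backward induction converges only for a meagre set of terminal costs, and there is a family of infinite-horizon equilibria with at least $\delta\varepsilon^{-1/3}$ parameters.

For example, take $\sigma^2=0.16$ and $q_1=0.2$, as in the figures of [2]. The choice $q_2=0.4$ gives $b^*\approx0.41>0.3=\beta$. The choice $q_2=3$ gives $b^*\approx1.22<1.6=\beta$.

### 5.1 Identification of the limit: Proof of (i) and (iii)

In this subsection primes denote derivatives in $y$. Put
$$\alpha=\tfrac12\sigma^2y^2,\qquad d=\tfrac12(q_2-q_1),\qquad N=\tfrac d2(v_{q_1}-v_{q_2}),\qquad B=\beta-\alpha\partial_y^2 .$$
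Then $S=c(V'-1)$, $\rho=cN'$ and $G=\beta V-N-f$. A stationary equilibrium satisfies
$$BV=f+N-\mathbf 1_I\Lambda_\varepsilon(S),\qquad BN=d^2V-\hat uN'.\tag{5.3}$$
On $(0,y_l)$, each $v_{q_i}$ equals $y^2/(2(q_i-\sigma^2))$ plus a multiple of $y^{\gamma_i}$.

*Step 1. Monotonicity and a bound near zero.* Let $(a,b)$ be a component of $\{N'<0\}$. Then $N'$ vanishes at both ends, while $\alpha N''\le0$ at $a$ and $\alpha N''\ge0$ at $b$. By (5.3),
$$\beta\big(N(b)-N(a)\big)\ge d^2\big(V(b)-V(a)\big).$$
Summing over components gives $\beta\int(N')^-\le d^2\int(V')^-$. The same argument on $\{V'<0\}$, where $\Lambda_\varepsilon(S)=0$, gives $\beta\int(V')^-\le\int(N')^-$. Since $d<\beta$, we conclude that
$$V'\ge0,\qquad N'\ge0 .\tag{5.4}$$

By Lemma 4.2 and $y_r>q_1$, we have $0\le V\le v^0_{q_1}\le y^2/(2(q_1-\sigma^2))$. Also $\alpha V''\ge G\ge-f$, so $V''\ge-1/\sigma^2$. Taylor's formula on $[y,2y]$ gives $V'(y)\le C_0y$ for $y\le y_r/2$. Thus $V'<1$ up to a fixed point beyond $y_l$.

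*Step 2. The first barrier.* Take a convergent sequence as in Lemma 4.2, along which also $V_n\to V$ and $N_n\to N$ uniformly. Then $0\le V'\le1$. Let $\bar y$ be the first point of $(y_l,y_r]$ outside $O$. On $(0,\bar y)$, (5.3) yields
$$\alpha V''=G,\qquad(B^2-d^2)V=Bf-\nu .\tag{5.5}$$
Here $\nu$, the limit of $\hat u_nN_n'\,dy$, is a finite non-negative measure carried by $\{V'=1\}$.

Since $G\le\beta y-y^2/2$, we have $V''\le-1/(2\sigma^2)$ for $4\beta\le y<\bar y$. As $0\le V'\le1$, it follows that $\bar y\le4\beta+2\sigma^2<y_r$.

Because $\bar y\notin O$, we have $V'(\bar y)=1$, and Lemma 4.2(ii) gives $N'(\bar y-)=0$. The bound $V'\le1$ on the left of $\bar y$ forces $G(\bar y)\ge0$. On the right, $\alpha V''\ge G$ and $V'\le1$ force $G(\bar y)\le0$. Hence $G(\bar y)=0$ and $V''(\bar y-)=0$.

*Step 3. A comparison function.* Let $a=\bar y\wedge\underline b$ and $P=1-(V^a)'$. On $(0,a)$,
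$$(y\partial_y-\gamma_1+1)(y\partial_y-\gamma_2+1)P=(\gamma_1-1)(\gamma_2-1)(1-y/\underline b)>0,$$
with $P(a)=P'(a)=0$. Two integrations from $a$ give $P>0$ on $(0,a)$.

If $a=\underline b$, the same equation gives $P''(a-)=0$ and $P'''(a-)<0$. Then $V^a$ is $C^3$, and $\nu^*(\underline b)=-\alpha^2P'''(\underline b-)>0$. Moreover $\nu^*$ increases beyond $\underline b$, since $(\beta-\sigma^2)\underline b>q_1q_2$.

In all cases, therefore, on $(0,\bar y)$,
$$(B^2-d^2)V^a=Bf-\nu^a,\qquad\nu^a=\nu^*\mathbf 1_{\{y>\underline b\}}\,dy\ge0,$$
and $\nu^a$ is carried by $\{P=0\}$.

*Step 4. $V=V^a$ on $(0,\bar y)$.* We use a multiplier of Rellich type. Let $D=V-V^a$ on $(0,\bar y]$, extended as a constant beyond $\bar y$. Then $D$ is $C^2$, $D'''$ is locally of bounded variation, and $D=O(y^{\gamma_1})$ at zero. Since $D'=P-(1-V')$ on $(0,\bar y)$,
$$\int_0^\infty\frac{D'}y\,(B^2-d^2)D=-\int_{(0,\bar y)}\frac{(1-V')\,d\nu^a+P\,d\nu}y\le0 .$$
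Put $\phi(t)=e^{-t/2}D(e^t)$ and $k_i=\gamma_i-\frac12$. The function $\phi$ and its derivatives decay exponentially at both ends. The left side above equals
$$\frac{\sigma^4}4\int\big(\dot\phi+\tfrac12\phi\big)(k_1^2-\partial_t^2)(k_2^2-\partial_t^2)\phi=\frac{\sigma^4}8\int\big(\ddot\phi^2+(k_1^2+k_2^2)\dot\phi^2+k_1^2k_2^2\phi^2\big)dt .$$
Hence $D=0$.

*Step 5. Conclusion.* On $(0,\bar y)$ we have $N'=\beta V'-y-(\alpha V'')'$. There are two cases.

If $\bar y>\underline b$, then $N'(\bar y-)=0$ gives $\bar y=\beta$. So $\underline b<\beta$, and $b^*<\beta$ by (5.1).

If $\bar y\le\underline b$, then $\nu=0$ on $(0,\bar y)$, and both $v_{q_i}$ solve the uncontrolled equation there. They satisfy $v_{q_i}'(\bar y-)=1$ and $V''(\bar y-)=0$. These conditions give
$$\sum_{i=1}^2\Big(\frac{\gamma_i-1}{\bar y}-\frac{\gamma_i-2}{q_i-\sigma^2}\Big)=0,$$
that is, $\bar y=b^*$. Also $\beta-b^*=\alpha V'''(\bar y-)\le0$.

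Thus the sign of $\beta-b^*$ determines the case, and $\bar y\ge\beta$ in both. Beyond $\bar y$ we have $G'=\beta V'-N'-y<0$, so $G<0$. If $V'<1$ somewhere beyond $\bar y$, then $\alpha V''=G$ would keep $V'$ decreasing, contrary to $V'(y_r)=1$. So $V=V^a$ on $(0,y_r]$.

If $b^*<\beta$, then $\nu=\nu^a$, and $N'=\beta-y$ on $[\underline b,\beta)$. The one-sided Lipschitz bound on $\rho_n$ and the continuity of $N'$ make $N_n'\to N'$ locally uniformly on $(0,\beta)$. Hence $\hat u_n\,dy\to\hat u^*dy$. The limits do not depend on the subsequence, which proves (i).

In this case $u^*R>0$ on $(\underline b,\beta)$ for every convergent sequence. If the eigenvalue bound in (iii) failed for every $\delta$, we could extract a convergent sequence that contradicts Theorem 4.1. The other claims in (iii) follow from Lemma 3.2(iii) and Proposition 3.4. ∎

### 5.2 Stability of reflection: Proof of (ii)

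We return to the variable $x$, and let $x^*$ correspond to $b^*>\beta$. Suppose that, along a sequence $\varepsilon\to0$, there are stationary equilibria with an eigenvalue $\lambda$ satisfying $\operatorname{Re}\lambda\ge0$.

*Step 1. The rate is large beyond the boundary.* We have $R<0$ on $[x^*,r]$, $\rho\ge0$ by (5.4), and $S\le o(1)$. By (4.1), $G'\le-\delta_0$ on $[x^*-\delta_0,r]$ for some $\delta_0>0$. Thus $G$ has a unique zero $z$ there, and $z\to x^*$.

Let $a$ be the first zero of $S$. By (i), $a\ge x^*-o(1)$. Since $G(a)=S'(a)\ge0$, we have $a\le z$. Integrating (4.1) gives $S(x)\ge(x-a)^2/C$ on $[a,z]$.

On $(z,r]$ we have $S'<0$ at each zero of $S$. As $S(r)=0$, it follows that $S>0$ on $(z,r)$. Fix a small $\delta_1\in(0,\delta_0/2)$. Since $\Lambda_\varepsilon(S)\le S^2/2\varepsilon$, we have $S'\le-\delta_0\eta/2$ at every point of $[z+\eta,r]$ where $S\le\delta_1\eta^2$. From such a point $S$ reaches zero within a distance less than $\eta$. Hence $S\ge\delta_1\eta^2$ on $[z+\eta,r-\eta]$.

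By Assumption 2.2, $u\ge1/(C\eta)$ on $[a,r]$ outside a set of length $3\eta$. The speed density $m=\exp\int(\mu-u)$ therefore satisfies
$$m(x')\le Cm(x)\,e^{-(x'-x)/C\eta},\qquad a\le x\le x'\le r .\tag{5.6}$$

*Step 2. Two inequalities.* Norms now refer to $L^2(E,m\,dx)$, on which $H=-L_u$ is self-adjoint and non-negative. On $[a,r]$ define
$$\mathcal T\phi(x)=\frac1{m(x)}\int_x^r\phi\,m,\qquad\Theta=\mathcal T1,\qquad k=U_\varepsilon'(S)\rho ,$$
and set $k=0$ elsewhere. By (5.6) and Schur's test, $\|\mathcal T\|\le C\eta$ and $\Theta\le C\eta$. Since $\rho=\mathcal TM$,
$$0\le k\le C\eta^{-3}\Theta\le C\eta^{-2}.\tag{5.7}$$

We also have, for $t\ge1$,
$$\|\mathbf 1_{[a,r]}\phi\|^2\le C\eta t^{-1/2}\big(t\|\phi\|^2+\|\phi'\|^2\big).\tag{5.8}$$
This is trivial for $t\ge\eta^{-2}$. For $t<\eta^{-2}$, write $\phi=\phi(a)+\mathcal T^*\phi'$ on $[a,r]$. The left side of (5.8) is then at most $C\eta\,m(a)|\phi(a)|^2+C\eta^2\|\phi'\|^2$. The trace inequality on $[a-1,a]$, where $u=0$, completes the bound.

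*Step 3. $\lambda$ is bounded.* Let $(z_q)$ be an eigenfunction, with average $Z$. To the left of $l$, each $z_q$ is a multiple of
$$\exp\big\{\big(-\mu/2+\sqrt{\mu^2/4+\lambda+q}\,\big)x\big\},$$
so it belongs to the domain of $H$. Since $\pi_{q_2}=-\pi_{q_1}=\rho/d$, the eigenvalue equation gives
$$(\lambda+q_1+H)(\lambda+q_2+H)Z=-kZ',\qquad kZ'\neq0 .\tag{5.9}$$
Put $\psi=L_uZ$, so that $Z'=-\mathcal T\psi$ on $[a,r]$. Let $t=1+|\lambda|$. For $s\ge0$,
$$\frac s{|\lambda+q_1+s|\,|\lambda+q_2+s|}\le\frac C{t+s}.$$
The spectral theorem, (5.8) and (5.7) now give
$$\|\mathbf 1_{[a,r]}\psi\|\le C\|\mathbf 1_{[a,r]}(t+H)^{-1/2}\|^2\,\|kZ'\|\le C\eta t^{-1/2}\cdot\eta^{-1}\|\mathbf 1_{[a,r]}\psi\| .$$
Hence $|\lambda|\le C$.

*Step 4. $\lambda$ is large.* Integration by parts gives $\mathcal T\psi=\Theta\psi+\mathcal T(\Theta\psi')$. Pair (5.9) with $-\psi$ and write $\omega=\lambda+\beta$. We obtain
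$$(\omega^2-d^2)\|Z'\|^2+2\omega\|\psi\|^2+\mathcal D=-\int k\,\mathcal T(\Theta\psi')\,\bar\psi\,m,$$
where
$$\mathcal D=\|\psi'\|^2+\int k\Theta|\psi|^2m .$$
Here $\mathcal D>0$, because $\psi\ne0$ and non-zero constants are not in $L^2(m\,dx)$. By (5.7), $k^2\le C\eta^{-3}k\Theta$. The right side therefore has modulus at most
$$C\eta^2\|k\psi\|\,\|\psi'\|\le C\eta^{1/2}\mathcal D .$$
Since $\operatorname{Re}\omega\ge\beta>d$, the real and imaginary parts give, for small $\eta$,
$$(\operatorname{Im}\lambda)^2\|Z'\|^2\ge\mathcal D/2,\qquad2\beta\,|\operatorname{Im}\lambda|\,\|Z'\|^2\le C\eta^{1/2}\mathcal D .$$
Thus $|\operatorname{Im}\lambda|\ge\eta^{-1/2}/C$, which contradicts Step 3. ∎

## A Appendix

**Lemma A.1.** Let $u\ge0$ be bounded and measurable.

(i) The spectrum of $L_u$ on $L^2(E)$ lies in $\{\operatorname{Re}\lambda\le0\}$.

(ii) Let $\eta^2\lambda$ range over a compact subset of the open right half-plane. There is $\vartheta>0$, depending only on this set, such that for small $\eta$
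$$e^{\vartheta(y-x)/\eta}\big(\eta^{-1}|\mathcal R_\lambda(x,y)|+|\partial_x\mathcal R_\lambda(x,y)|\big)\le Ce^{-\vartheta|x-y|/2\eta}.$$
Neither $C$ nor the required smallness of $\eta$ depends on $u$.

*Proof.* First let $\lambda>0$, and put $b=\mu-u$. Let $\psi_+$ be a positive increasing solution of $L_u\psi=\lambda\psi$. Let $\psi_-$ be the solution with $\psi_-(r)=1$ and $\psi_-'(r)=0$. The functions $p_\pm=\pm\psi_\pm'/\psi_\pm$ are non-negative and satisfy
$$p_+'=\lambda-bp_+-p_+^2,\qquad p_-'=p_-^2-bp_--\lambda .$$
The resolvent kernel is
$$\mathcal R_\lambda(x,y)=\frac1{p_+(y)+p_-(y)}\,\frac{\psi_\pm(x)}{\psi_\pm(y)},$$
with the plus sign for $x\le y$ and the minus sign for $x>y$.

If $p_+$ were very small at a point, its equation would make it negative further to the left. So $p_+$ is bounded away from zero. Since $p_-'\le-\lambda/2$ wherever $p_-$ is small, $p_-$ is bounded away from zero near $-\infty$. The kernel thus decays exponentially in $|x-y|$.

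For complex $\lambda$, the probabilistic formula for the resolvent gives $|\mathcal R_\lambda(x,y)|\le\mathcal R_{\operatorname{Re}\lambda}(x,y)$. Itô's formula shows that $\lambda-L_u$ is injective. This proves (i).

For (ii), take $\lambda$ real with $\sqrt\lambda\ge\|\mu\|_\infty$, so that $b\le\sqrt\lambda$. Then $p_+'\ge\lambda/4$ wherever $p_+\le\sqrt\lambda/2$, and $p_-'>0$ wherever $p_-\ge2\sqrt\lambda$. Since $p_+\ge0$ and $p_-(r)=0$,
$$p_+\ge\sqrt\lambda/2,\qquad p_-\le2\sqrt\lambda .$$
This gives $\mathcal R_\lambda(x,y)\le2\lambda^{-1/2}e^{-\sqrt\lambda(y-x)^+/2}$, and $|\partial_x\mathcal R_\lambda(x,y)|\le4$ for $x>y$.

For $x<y$ we have $0\le\partial_x\mathcal R_\lambda(x,y)\le\psi_+'(x)/\psi_+'(y)$. Put $x_1=x+\lambda^{-1/2}$. Since $\psi_+''\ge-\sqrt\lambda\,\psi_+'$, the ratio is at most $e$ for $y\le x_1$. For $y>x_1$,
$$\psi_+'(x)\le e\sqrt\lambda\,\psi_+(x_1),\qquad\psi_+'(y)\ge\tfrac12\sqrt\lambda\,\psi_+(x_1)\,e^{\sqrt\lambda(y-x_1)/2}.$$
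Thus $|\partial_x\mathcal R_\lambda(x,y)|\le Ce^{-\sqrt\lambda(y-x)^+/2}$.

Choose $\vartheta$ with $4\vartheta\le\eta\sqrt{\operatorname{Re}\lambda}$ on the compact set. For real $\lambda$, the left side in (ii) is then at most $Ce^{-\vartheta|x-y|/\eta}$. For complex $\lambda$ with real part $s$, use the domination above and
$$\partial_x\mathcal R_\lambda=\partial_x\mathcal R_s+(s-\lambda)\,\partial_x\mathcal R_s\,\mathcal R_\lambda .\qquad∎$$

**Proof of Proposition 3.4.** The arguments are adapted from the geometric theory of parabolic equations [12]. Part (i) is the principle of linearised stability [12, Theorem 5.1.1].

*Step 1. Limits are stationary.* Let $w(\tau)$ solve (3.1), with rates $u(\tau)\to u_\infty$ a.e. Let $v^0+w^\infty$ be the cost of the stationary rate $u_\infty$. Then $\tilde w=w-w^\infty$ satisfies
$$\partial_\tau\tilde w=(L_{u_\infty}-q)\tilde w+e,\qquad\|e\|_{\mathcal H}\le C\|u(\tau)-u_\infty\|_{L^2}\,(1+\|\tilde w\|_{\mathcal X}).$$
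By Lemma A.1(i), the semigroup of $L_{u_\infty}-q$ has norm at most $C\tau^{-7/8}e^{-q_-\tau/2}$ from $\mathcal H$ to $\mathcal X$. Duhamel's formula gives $\tilde w\to0$ in $\mathcal X$. Hence $w^\infty$ is a fixed point of the semiflow, and $u_\infty$ agrees a.e. with a stationary equilibrium.

*Step 2. Each derivative $D\Phi_n(w)$ has dense range.* The linearised equation along an orbit is $\dot z+Az=B(\tau)z$, with $\|B(\tau)z\|_{\mathcal H}\le C\|A^{1/2}z\|_{\mathcal H}$ on $[0,n]$. Its evolution operator $\mathcal E(\tau,s)$ maps $\mathcal H$ into $\mathcal X$ for $\tau>s$.

Let $\xi\in\mathcal X^*$ annihilate the range of $\mathcal E(n,0)$. For $s<n$ put $\chi(s)=\mathcal E(n,s)^*\xi\in\mathcal H$. Then $\chi(0)=0$. In the Hilbert space $\mathcal H_{-1}=D(A^{1/2})^*$, the function $\chi$ is a strong solution of $-\dot\chi+A\chi=B^*\chi$, and
$$\|B^*\chi\|_{\mathcal H_{-1}}\le C\|A^{1/2}\chi\|_{\mathcal H_{-1}} .$$
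The backward uniqueness theorem [20] says that, for positive self-adjoint $A$, a strong solution with this bound vanishes identically if it vanishes at its final time, here $s=0$. So $\chi(s)=0$ for all $s<n$. Letting $s\uparrow n$ gives $\xi=0$.

*Step 3. Proof of (ii).* At an unstable fixed point, $D\Phi_1=e^{\mathcal A}$. Split $\mathcal X=\mathcal X_+\oplus\mathcal X_-$, where $\mathcal X_+\neq\{0\}$ is the spectral subspace of the finitely many eigenvalues with positive real part. In an equivalent norm, $e^{\mathcal A}$ expands $\mathcal X_+$ by a factor of at least $a$ and has norm at most $b$ on $\mathcal X_-$, where $a>b>1$.

On a small closed ball $\mathcal B$ about the fixed point, $\Phi_1-e^{\mathcal A}$ has a small Lipschitz constant. Let $z$ be the difference of two orbits that stay in $\mathcal B$. If $\|z_+\|>\|z_-\|$ at some time, this inequality persists and $\|z_+\|$ grows geometrically, which is impossible. So $\|z_+\|\le\|z_-\|$.

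The set
$$\mathcal Z(\mathcal B,n)=\{w:\Phi_j(w)\in\mathcal B\text{ for all integers }j\ge n\}$$
is closed. At an interior point $w$, the range of $D\Phi_n(w)$ would lie in the closed cone $\{\|z_+\|\le\|z_-\|\}$, contrary to Step 2. Thus $\mathcal Z(\mathcal B,n)$ is nowhere dense.

Since $\mathcal X$ is separable, the interiors of countably many such balls cover all unstable fixed points. By Step 1, the corresponding sets $\mathcal Z(\mathcal B,n)$ contain $g-v^0$ for every terminal cost $g$ with an unstable limit. This proves (ii).

*Step 4. Proof of (iii).* For the splitting in Step 3, the strong unstable manifold theorem [5] gives a local Lipschitz graph over $\mathcal X_+$. Its points lie on orbits $(w(\tau))_{\tau\le0}$ that converge to the fixed point as $\tau\to-\infty$.

Put $v(t)=v^0+w(-t)$ and $u=\mathbf 1_IU_\varepsilon(S)$. Apply Itô's formula on $[t,T]$ and let $T\to\infty$. This identifies $v$ as the cost of $u$, because the orbit is bounded and $q\ge q_->0$. By Lemma 3.2(i), $u$ is an equilibrium. Different points of the graph give different costs, and hence different strategies. ∎
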